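# The Computational Limits of Imbens–Manski Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Imbens–Manski–Stoye confidence band for a partially identified function requires a search over exponentially many assignments of endpoints. We determine how accurately this band can be computed in a given time. For sample size $n$ and critical value at most $\bar c$, the smallest coverage error attainable in polynomial time has order $\min\{1,\bar c^{\,2}/\log\log n\}$. A uniformly valid multiplier bootstrap attains this rate for every covariance structure. It rests on a dimension-free Gaussian inequality that confines the search to a few pivotal points. Under the randomized exponential time hypothesis, no procedure attains a better rate, even for means of bounded interval data. We obtain the matching rate for larger time budgets as well.

**Keywords:** Computational complexity, confidence band, Gaussian maxima, partial identification

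**JEL Classification:** C12, C14, C15, C63

## 1 Introduction

Many partially identified objects in economics are indexed by a large set. Examples include the distribution of treatment effects (Fan and Park, 2010), conditional average treatment effects (Masten and Poirier, 2018), and regressions with interval outcomes (Manski and Tamer, 2002). Their bounds are reported at many thresholds, covariate values or subgroups, which calls for simultaneous inference.

For a single parameter, Imbens and Manski (2004) and Stoye (2009) shorten the interval that covers the whole identified set. They use the fact that the parameter cannot sit at both ends of a wide interval. Frandsen and Pond (2025) carry this idea to vectors, and Imai and Okamoto (2026) carry it to functions. With $p$ evaluation points, the critical value is the largest of $2^p$ quantiles, one for each assignment of endpoints. Imai and Okamoto point out this cost and propose looking for lighter implementations, such as an analytic critical value, that keep coverage accurate. Covering the whole identified set avoids the search, but it can waste half of the nominal error probability.

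This paper finds the trade-off between running time and coverage accuracy, up to constant factors. We first show that it is enough to search over $k$ well-chosen points and to protect both endpoints everywhere else. This never compromises validity. It loses $O(c^2/\log k)$ in coverage accuracy, where $c$ is the critical value, whatever the size of the index set and the covariance structure. We then show, under a standard complexity hypothesis, that no algorithm with comparable running time does better. The lower bound applies to all confidence bands, whether or not they use a bootstrap or a critical value.

Several literatures are related. A single candidate function can be tested quickly with many moment inequalities (Chernozhukov et al., 2019). The difficulty here is to calibrate one band against all candidates. Tsyawo (2026) studies the separate question of how fine an evaluation grid must be. De et al. (2026) and Nadimpalli (2026) approximate one Gaussian supremum by a shifted maximum over few points, and the latter shows that $\exp\{\Theta(\varepsilon^{-2})\}$ points are necessary and sufficient. Our task is to optimize over exponentially many suprema. We keep every point and search over only $\exp\{O(c^2/\varepsilon)\}$ of them. The inequality behind this is in the spirit of the influence and junta theorems of Kahn et al. (1988) and Friedgut (1998). Keller et al. (2012) and De et al. (2022) give Gaussian versions of those results for other notions of influence. Mehta et al. (2020) and Bergman et al. (2021) study the complexity of other selection problems involving expected maxima. Worst-case hardness has been applied to learning by Blanc et al. (2025) and to small-volume confidence sets by Gao et al. (2025). We know of no earlier approximation scheme or computational lower bound for the Imbens–Manski band.

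**Remark on scope.** The lower bound is conditional on a complexity hypothesis and concerns the worst case, so particular covariance structures may be easier. Like Imai and Okamoto (2026), we assume that short identified intervals have superefficiently estimated widths, and we verify this for interval data. The statistical results concern up to $n$ evaluation points. The Gaussian inequality allows infinitely many. It also shows that, for a continuous process on a continuum, the search has no effect at all (Corollary 1).

**Setup.** Fix $\alpha\in(0,1/4]$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_q=\Phi^{-1}(q)$.

Let $\mathcal X$ be a set of $p$ points and let $J=\{l,u\}\times\mathcal X$. Under the distribution $F$, the identified set is $\Theta(F)=\prod_x[\theta_l(x),\theta_u(x)]$, with widths $\Delta=\theta_u-\theta_l$. The estimators $\hat\theta_t(x)$ have standard errors $\mathrm{SE}_{t,x}$, estimated by $\widehat{\mathrm{SE}}_{t,x}$. Define
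$$
\mathrm{CI}(c)=\prod_{x\in\mathcal X}\big[\hat\theta_l(x)-c\,\widehat{\mathrm{SE}}_{l,x},\ \hat\theta_u(x)+c\,\widehat{\mathrm{SE}}_{u,x}\big],
$$
$$
S_{l,x}=\frac{\hat\theta_l(x)-\theta_l(x)}{\mathrm{SE}_{l,x}},\qquad
S_{u,x}=\frac{\theta_u(x)-\hat\theta_u(x)}{\mathrm{SE}_{u,x}},\qquad
d_{t,x}=\frac{\Delta(x)}{\mathrm{SE}_{t,x}}.
$$
Every $\theta\in\Theta(F)$ equals $\theta_l+v\Delta$ for some $v\in[0,1]^{\mathcal X}$. Put
$$
B_{l,x}(v)=v(x)d_{l,x},\qquad B_{u,x}(v)=\{1-v(x)\}d_{u,x}. \tag{1}
$$
Then $\theta\in\mathrm{CI}(c)$ exactly when $S_j\le c\,\widehat{\mathrm{SE}}_j/\mathrm{SE}_j+B_j(v)$ for all $j\in J$. Let $G$ be the centered, unit-variance Gaussian approximation to $S$, and set
$$
\pi(c;v)=P\{G_j\le c+B_j(v)\text{ for all }j\in J\},\qquad
\pi(c)=\inf_{v\in\{0,1\}^{\mathcal X}}\pi(c;v). \tag{2}
$$
As in the work cited above, log-concavity of $\pi(c;\cdot)$ (Prékopa, 1973) shows that $\pi(c)$ is also the infimum over $[0,1]^{\mathcal X}$. The ideal critical value is $c_F=\min\{c:\pi(c)\ge1-\alpha\}$. Since $\pi(c)\le\Phi(c)$, we have $c_F\ge z_{1-\alpha}$.

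**Definition 1.** A band $\widehat{\mathrm{CI}}$, meaning any data-dependent and possibly randomized product of intervals, is *$\varepsilon$-accurate at $F$* if

(a) $P_F(\theta\in\widehat{\mathrm{CI}})\ge1-\alpha-\varepsilon$ for every $\theta\in\Theta(F)$;

(b) $P_F\{\widehat{\mathrm{CI}}\subseteq\mathrm{CI}(c)\}\ge1-\varepsilon$ for every $c$ with $\pi(c)\ge1-\alpha+\varepsilon$.

Condition (a) is validity. Condition (b) says that the band is no wider than the ideal band of level $1-\alpha+\varepsilon$.

**Overview.** Consider interval-data distributions with $c_F\le\bar c$, and running times $T$ from polynomial in $n$ up to $2^{n^{\gamma}}$ for a small $\gamma>0$. Theorems 2 and 3 together show that the best uniform accuracy has order
$$
\min\Big\{1,\ \frac{\bar c^{\,2}}{\log\log T}\Big\}. \tag{3}
$$
Thus a polynomial-time band can be asymptotically exact when $\bar c^{\,2}/\log\log n\to0$. It cannot be when this ratio stays away from zero.

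**Paper Organization.** Section 2.1 gives the Gaussian inequality, Section 2.2 the bootstrap procedure, and Section 2.3 the lower bound. Section 3 contains the proofs.

## 2 Gaussian Reduction and Rate-Optimal Bootstrap Procedure

### 2.1 Gaussian Reduction

In this subsection, $\mathcal X$ is any nonempty finite or countable set, $G$ is any centered Gaussian process on $J$ with unit variances, and the numbers $d_j\ge0$ are arbitrary.

For $H\subseteq\mathcal X$ and $v\in\{0,1\}^H$, define $B_{t,x}(v)$ by (1) if $x\in H$, and set it to zero otherwise. Both endpoints are then protected outside $H$. With $\pi(c;v)$ as in (2), let
$$
\pi_H(c)=\inf_{v\in\{0,1\}^H}\pi(c;v).
$$
Thus $\pi_{\mathcal X}=\pi$, while $\pi_\emptyset$ is the coverage of the whole identified set. We have
$$
2\pi(c)-1\le\pi_\emptyset(c)\le\pi_H(c)\le\pi(c). \tag{4}
$$
The first inequality is the union bound applied to $v\equiv0$ and $v\equiv1$. The others hold because $B\ge0$.

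Fix $c$. Let $A=\{j:G_j>c\}$, $J_H=\{l,u\}\times(\mathcal X\setminus H)$, and $K_H=|A\cap J_H|$. Define the scores
$$
\omega_j(H)=E\big[1\{j\in A\}\,2^{-K_H/2}\big],\qquad j\in J_H,
$$
with $2^{-\infty}=0$. An index has a high score if it often exceeds $c$ while few others do.

**Screening rule.** Given an integer $k\ge2$, start from $H=\emptyset$. While some $j=(t,x)\in J_H$ has $\omega_j(H)>3/k$, add $x$ to $H$ and recompute the scores.

**Theorem 1.**

(i) For every $H$ and $c$, $\ 0\le\pi(c)-\pi_H(c)\le E[2^{-K_H}1\{K_H\ge1\}]$.

(ii) The screening rule stops with $|H|<k$. This holds for any distribution of the random set $A$.

(iii) Suppose that $\pi(c)\ge3/4$ and $\omega_j(H)\le4/k$ for all $j\in J_H$. Then
$$
\pi(c)-\pi_H(c)\le\frac{12\,(1+c)^2}{\log k}\,\{1-\pi(c)\}.
$$

The bound in (iii) does not depend on the number of points, the correlations or the widths. The bound in (i) can be simulated in any given application. It also settles the case of a continuum.

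**Corollary 1.** Let $\mathcal X$ be a compact metric space without isolated points, and let $G$ have continuous paths. Then $\pi(c)=\pi_\emptyset(c)$ for all $c$ and all widths.

In that case the Imbens–Manski critical value is the ordinary set-coverage critical value. For continuous processes, the gain from the search therefore comes from isolated points, such as cells, subgroups or a reporting grid.

### 2.2 Implementation of Critical Value

Let $\mathcal F_n$ be a class of distributions, each with $p\le n$ evaluation points. Let $\hat\Sigma$ be an estimated correlation matrix and let $\hat d_j\ge0$ estimate $d_j$. Inequalities between vectors are coordinatewise.

**Assumption 1.** There are $C_0,\gamma_0>0$ such that, with $\delta_n=C_0n^{-\gamma_0}$, the following hold for all $F\in\mathcal F_n$.

(i) For a correlation matrix $\Sigma=\Sigma(F)$ and $G\sim N(0,\Sigma)$,
$$
\sup_{z\in\mathbb R^J}|P_F(S\le z)-P(G\le z)|\le\delta_n.
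$$

(ii) With probability at least $1-\delta_n$, for all $i,j\in J$,
$$
|\widehat{\mathrm{SE}}_j/\mathrm{SE}_j-1|\le\delta_n,\qquad
|\hat\Sigma_{ij}-\Sigma_{ij}|\le\delta_n,\qquad
|(\hat d_j\wedge\log n)-(d_j\wedge\log n)|\le\delta_n.
$$

Our main example is the class $\mathcal I_n$ of bounded interval data. We observe $n$ independent copies of $(L(x),U(x))_{x\in\mathcal X}$. Here $p\le n$, $-4\le L(x)\le U(x)\le4$, and each endpoint has variance at least $1/2$. The bounds are $\theta_l=EL$ and $\theta_u=EU$, and all estimators are sample analogues. Lemma 3 below shows that $\mathcal I_n$ satisfies Assumption 1.

Given an integer $2\le k\le n^{1/4}$, compute the critical value as follows.

1. Draw $n$ independent vectors from $N(0,\hat\Sigma)$. When $\hat\Sigma$ is the sample correlation matrix of the influence functions, these are Gaussian multiplier bootstrap draws.
2. For each $c$ in the grid $\mathcal C=\{0,1/n,2/n,\dots\}\cap[0,\log n]$, run the screening rule with expectations replaced by averages over the draws. Call the result $\hat H_c$.
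3. Compute the bootstrap analogue $\hat\pi_{\hat H_c}(c)$, using $\hat d$ and enumerating the at most $2^k$ assignments on $\hat H_c$.
4. Let $\hat c$ be the smallest $c\in\mathcal C$ with $\hat\pi_{\hat H_c}(c)\ge1-\alpha$. If there is none, take the largest grid point.

These steps take $2^kn^{O(1)}$ operations. The draws have unit variances and enter only through $n^{O(1)}$ comparisons with thresholds. Computing them and the thresholds to $O(\log n)$ digits therefore changes $\hat c$ with probability $O(1/n)$.

**Theorem 2.** Under Assumption 1, there are $C,\gamma>0$, depending only on $(\alpha,C_0,\gamma_0)$, such that the following hold for all $F\in\mathcal F_n$ and $2\le k\le n^{1/4}$.

(i) $\displaystyle\inf_{\theta\in\Theta(F)}P_F\{\theta\in\mathrm{CI}(\hat c)\}\ge1-\alpha-Cn^{-\gamma}$.

(ii) With probability at least $1-Cn^{-\gamma}$,
$$
-Cn^{-\gamma}\le\pi(\hat c)-(1-\alpha)<\frac{C\,c_F^2}{\log k}.
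$$

In particular, $\mathrm{CI}(\hat c)$ is $O(\min\{1,c_F^2/\log k\})$-accurate at every $F\in\mathcal F_n$.

The choice of $k$ affects only how conservative the band is. Taking $k=\lceil\log_2n\rceil$ gives polynomial running time and accuracy $O(c_F^2/\log\log n)$.

### 2.3 Lower Bound

**Assumption 2.** For some $\nu\in(0,1]$, no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas of length $\lambda$ in time $O(2^{\lambda^\nu})$.

This follows from the randomized form of the exponential time hypothesis of Impagliazzo and Paturi (2001). Algorithms below may be randomized, and may report a band by its endpoints or by a critical value. Their time bound need only hold on data with rational entries of $O(\log n)$ digits.

**Theorem 3.** Under Assumption 2, there are $\kappa>0$ and $\gamma_1\in(0,1/4]$, depending only on $(\alpha,\nu)$, with the following property. Let the integers $k_n$ and the rationals $\bar c_n$ be computable in time polynomial in $n$. Suppose that, for all large $n$,
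$$
\log_2n\le k_n\le n^{\gamma_1},\qquad k_n\le k_{n+1}\le2k_n,\qquad\bar c_n\ge z_{1-\alpha/2}.
$$
Put $\varepsilon_n=\kappa\min\{1,\bar c_n^{\,2}/\log k_n\}$. Then no algorithm with running time $2^{O(k_n)}$ does either of the following for all large $n$ and all $F\in\mathcal I_n$ with $c_F\le\bar c_n$:

(i) return a band that is $\varepsilon_n$-accurate at $F$;

(ii) return a number $\tilde c$ with $|\pi(\tilde c)-(1-\alpha)|\le\varepsilon_n$ with probability at least $2/3$.

Theorems 2 and 3 give the rate (3). The polynomial-time rate $1/\log\log n$ cannot be improved even when the critical value is known not to exceed the pointwise value $z_{1-\alpha/2}$.

When $c_F$ is unrestricted, a weaker hypothesis suffices.

**Corollary 2.** There is $\kappa'>0$, depending only on $\alpha$, such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No polynomial-time algorithm achieves (i) or (ii) of Theorem 3 with error $\kappa'$ for all large $n$ and all $F\in\mathcal I_n$.

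Under this hypothesis, no analytic critical value that can be evaluated in polynomial time is uniformly asymptotically exact.

## 3 Proofs

### 3.1 Proofs for Section 2.1

The key lemma says that a lone exceedance cannot be spread thinly over many indices.

**Lemma 1.** Let $(G_j)_{j\in T}$ be a nonempty finite or countable centered Gaussian family with unit variances. Put $M=\sup_jG_j$ and suppose that $P(M\le c)\ge1/2$. Let
$$
I_j=P(G_j>c,\ G_i\le c\text{ for all }i\ne j).
$$
Then
$$
\sum_{j:\,0<I_j<1/3}I_j\log\frac1{3I_j}\le(1+c)^2\,P(M>c).
$$

*Proof.* The hypothesis implies $c\ge0$. We first show that, for $y>0$,
$$
P(M>c+y)\ge P(M>c)\,\frac{\bar\Phi(c+y)}{\bar\Phi(c)}. \tag{5}
$$
This step uses the density representation of Chernozhukov et al. (2015).

Suppose that $T$ is finite and ordered. Write $G_i=\rho_{ij}G_j+W_{ij}$, where $(W_{ij})_i$ is independent of $G_j$. The index $j$ is the first maximizer exactly when $W_{ij}\le(1-\rho_{ij})G_j$ for all $i$, with strict inequality for $i<j$. Since $\rho_{ij}\le1$, the probability of this event given $G_j=z$ is nondecreasing in $z$. Hence $M$ has density $\phi\psi$ with $\psi$ nondecreasing. For $Z\sim N(0,1)$, the ratio
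$$
P(M>z)/\bar\Phi(z)=E[\psi(Z)\mid Z>z]
$$
is therefore nondecreasing, which is (5). Increasing limits give (5) for countable $T$.

Now fix $j$ with $0<I_j<1/3$, and define
$$
f_j(z)=P(G_j>z,\ G_i\le c\text{ for all }i\ne j).
$$
This function is log-concave by Prékopa's theorem when $T$ is finite, and as a pointwise limit otherwise. Moreover, $f_j(c)=I_j$ and $f_j(-1)\ge1/2-\Phi(-1)>1/3$. Comparing slopes of $\log f_j$ gives, for $y>0$,
$$
f_j(c+y)\le I_je^{-\lambda_jy},\qquad\text{where }\lambda_j=\frac1{1+c}\log\frac1{3I_j}.
$$

The events $\{c<G_j\le c+y,\ G_i\le c\text{ for all }i\neq j\}$ are disjoint. They have probabilities $f_j(c)-f_j(c+y)$ and lie in $\{c<M\le c+y\}$. By (5),
$$
\sum_{j:\,0<I_j<1/3}I_j(1-e^{-\lambda_jy})\le P(M>c)\Big\{1-\frac{\bar\Phi(c+y)}{\bar\Phi(c)}\Big\}.
$$
Divide by $y$ and let $y\downarrow0$. Fatou's lemma and the Mills bound $\phi(c)/\bar\Phi(c)\le1+c$ give $\sum_jI_j\lambda_j\le(1+c)P(M>c)$. ∎

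*Proof of Theorem 1.* (i) The lower bound is in (4). Fix $v\in\{0,1\}^H$ and extend it to $V\in\{0,1\}^{\mathcal X}$ by independent fair coins, independent of $G$.

Suppose that the event in (2) holds for $V$ but fails for $v$. Then $K_H\ge1$. Also, $V(x)=1$ for every $(l,x)\in A\cap J_H$, and $V(x)=0$ for every $(u,x)\in A\cap J_H$. Given $G$, these requirements have probability at most $2^{-K_H}$. Therefore
$$
\pi(c)\le E\,\pi(c;V)\le\pi(c;v)+E[2^{-K_H}1\{K_H\ge1\}].
$$
Take the infimum over $v$.

(ii) Adding $x$ to $H$ never increases $K_H$. It lowers a finite $K_H$ by at least one when $j=(t,x)\in A$. Each step therefore raises $E[2^{-K_H/2}]$ by at least $(\sqrt2-1)\omega_j(H)>1/k$. This expectation lies in $[0,1]$, so there are fewer than $k$ steps.

(iii) Put $P_c=P(A\ne\emptyset)$. By (4), $P_c\le2\{1-\pi(c)\}\le1/2$.

Let $T$ contain each element of $J_H$ independently with probability $1/2$, independently of $G$. Put $I_j(T)=P(A\cap T=\{j\}\mid T)$. We read $K2^{-K}$ and $K2^{-K/2}$ as zero at $K=\infty$. Part (i) gives
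$$
\pi(c)-\pi_H(c)\le E[K_H2^{-K_H}]=E\sum_{j\in J_H}I_j(T). \tag{6}
$$
We split this sum at $\vartheta=1/(3\sqrt k)$.

For every nonempty $T$, Lemma 1 applies to $(G_j)_{j\in T}$ and gives
$$
\sum_{j:\,I_j(T)\le\vartheta}I_j(T)\le\frac{2(1+c)^2P_c}{\log k}. \tag{7}
$$

For the other terms, let $A'$ be an independent copy of $A$. The size of a union of two sets is at least the average of their sizes, so
$$
E[I_j(T)^2]=E\big[1\{j\in A\cap A'\}\,2^{-|(A\cup A')\cap J_H|}\big]\le\omega_j(H)^2.
$$
Also $\sum_j\omega_j(H)=E[K_H2^{-K_H/2}]\le1.1\,P_c$. Hence
$$
E\sum_{j:\,I_j(T)>\vartheta}I_j(T)\le\frac1\vartheta\sum_j\omega_j(H)^2\le\frac{13.2\,P_c}{\sqrt k}\le\frac{4(1+c)^2P_c}{\log k}. \tag{8}
$$
The last step uses $\log k\le(2/e)\sqrt k$ and $c\ge z_{3/4}>2/3$. Combining (6)–(8) with $P_c\le2\{1-\pi(c)\}$ proves the claim. ∎

*Proof of Corollary 1.* Let $D\subset\mathcal X$ be countable and dense, and use a superscript $D$ for the problem restricted to $D$. Continuity gives $\pi_\emptyset^D=\pi_\emptyset$. Dropping constraints gives $\pi\le\pi^D$.

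Each set $\{x:G_{t,x}>c\}$ is open, so it is empty or contains infinitely many points of $D$. Theorem 1(i) with $H=\emptyset$ then gives $\pi^D=\pi^D_\emptyset$. Thus $\pi_\emptyset\le\pi\le\pi^D=\pi_\emptyset$. ∎

### 3.2 Proofs for Section 2.2

We use four published facts. Let $G$ and $G'$ be centered Gaussian vectors in $\mathbb R^q$, $q\ge2$, with unit variances and covariance matrices $\Sigma$ and $\Sigma'$. Let $z\in\mathbb R^q$ and $y\ge0$.

- **(F1)** $P(G\le z+y\mathbf 1)-P(G\le z)\le Cy\sqrt{\log q}$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).
- **(F2)** $|P(G\le z)-P(G'\le z)|\le C\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|^{1/2}\log q$ (Chernozhukov et al., 2022, Proposition 2.1).
- **(F3)** Let $S$ be $n^{-1/2}$ times a sum of $n$ centered i.i.d. vectors with covariance $\Sigma$ and coordinates bounded by a constant. Then $|P(S\le z)-P(G\le z)|\le C\{\log^7(qn)/n\}^{1/6}$, with $C$ depending only on that constant (Chernozhukov et al., 2017, Proposition 2.1).
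- **(F4)** If $P(\max_jG_j\le c)\ge1/2$, then $P(\max_jG_j\le c+y)\ge\Phi(y)$ (Borell, 1975).

The constants $C$ and $\gamma$ may change from line to line. By enlarging $C$, we may assume that $n$ is large. A star marks the quantities of Section 2.1 computed from $N(0,\hat\Sigma)$ and $\hat d$, conditionally on the data.

**Lemma 2.** Let Assumption 1 hold.

(a) For $0\le c\le\log n$ and $\theta=\theta_l+v\Delta$ with $v\in[0,1]^{\mathcal X}$,
$$
|P_F\{\theta\in\mathrm{CI}(c)\}-\pi(c;v)|\le Cn^{-\gamma}.
$$

(b) On the event in Assumption 1(ii), $|\pi^*(c;v)-\pi(c;v)|\le Cn^{-\gamma}$ for all $c\ge0$, all $H$ and all $v\in\{0,1\}^H$.

*Proof.* (a) On the event in Assumption 1(ii), the coverage event lies between the two events $\{S\le c(1\pm\delta_n)\mathbf 1+B(v)\}$. Apply Assumption 1(i) and (F1).

(b) Truncating the widths at $\log n$ changes each probability by at most $2p\,\bar\Phi(\log n)\le C/n$. After truncation, the two threshold vectors differ by at most $\delta_n$ in each coordinate. Apply (F1) and (F2). ∎

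**Lemma 3.** The class $\mathcal I_n$ satisfies Assumption 1.

*Proof.* Part (i) is (F3). By Hoeffding's inequality, with probability at least $1-C/n$, all first and second sample moments are within $C\sqrt{\log n/n}$ of their means. This gives the first two bounds in (ii).

For the widths we use the ordering of the endpoints, as in Lemma 3 of Stoye (2009). Since $0\le U(x)-L(x)\le8$, its variance is at most $8\Delta(x)$. By Bernstein's inequality, with probability at least $1-C/n$, for all $x$,
$$
\sqrt n\,|\hat\Delta(x)-\Delta(x)|\le C\big\{\sqrt{\Delta(x)\log n}+n^{-1/2}\log n\big\}.
$$
Because $\Delta(x)\le4d_{t,x}/\sqrt n$, we obtain
$$
|\hat d_j-d_j|\le Cn^{-1/4}\sqrt{\log n}\,(1+d_j).
$$
If $d_j\le2\log n$, this is $O(n^{-1/5})$. Otherwise both $d_j$ and $\hat d_j$ exceed $\log n$. ∎

*Proof of Theorem 2.* By Theorem 1(ii), applied to the empirical distribution of the draws, $|\hat H_c|<k$ for every $c$.

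Consider all quantities $\pi^*(c;v)$ and $\omega_j^*(H)$ with $c\in\mathcal C$, $|H|\le k$ and $v\in\{0,1\}^H$. There are at most $\exp(Cn^{1/4}\log n)$ of them. By Hoeffding's inequality, each is simulated with error above $n^{-1/4}$ with probability at most $2e^{-2\sqrt n}$. We also have $n^{-1/4}\le1/k$.

Together with Lemma 2(b), this gives $\eta=Cn^{-\gamma}$ and an event $\mathcal E$ of probability at least $1-\eta$ on which, for all $c\in\mathcal C$ and all $H$,
$$
|\pi_H^*(c)-\pi_H(c)|\le\eta,\qquad
|\hat\pi_{\hat H_c}(c)-\pi^*_{\hat H_c}(c)|\le\eta,\qquad
\max_j\omega_j^*(\hat H_c)\le4/k. \tag{9}
$$
The first three steps take place on $\mathcal E$.

*Size of $\hat c$.* By (4), $\pi_\emptyset(c_F)\ge1/2$. By (F4), $\pi_\emptyset(c)\ge1-\alpha/2$ for $c\ge c_F+z_{1-\alpha/2}$. Such grid points exist, because the union bound gives $c_F\le\sqrt{2\log(2n/\alpha)}$. By (4) and (9), they pass the test in Step 4. Hence $\hat c$ passes that test, and
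$$
\hat c\le c_F+z_{1-\alpha/2}+1/n\le Cc_F.
$$

*Lower bound.* By (4) and (9),
$$
\pi(\hat c)\ge\pi_{\hat H_{\hat c}}(\hat c)\ge1-\alpha-2\eta. \tag{10}
$$
In particular, $\hat c>0$.

*Upper bound.* The grid point $c'=\hat c-1/n$ fails the test, so $\pi^*_{\hat H_{c'}}(c')<1-\alpha+\eta$. Either $\pi^*(c')<1-\alpha$, or Theorem 1(iii) applies to the starred model at $c'$. In both cases,
$$
\pi^*(c')\le1-\alpha+\eta+\frac{12\alpha(1+c')^2}{\log k}.
$$
By (9) and (F1), $\pi(\hat c)\le\pi^*(c')+Cn^{-\gamma}$. Since $c'\le Cc_F$, $c_F\ge z_{1-\alpha}$ and $n^{-\gamma}\le C/\log k$, part (ii) follows.

*Coverage.* Let $c^-$ be the smallest $c$ with $\pi(c)\ge1-\alpha-2\eta$. It is nonrandom and lies in $(0,c_F]$. By (10), $\hat c\ge c^-$ on $\mathcal E$. Lemma 2(a) gives, for every $\theta\in\Theta(F)$,
$$
P_F\{\theta\in\mathrm{CI}(\hat c)\}\ge P_F\{\theta\in\mathrm{CI}(c^-)\}-\eta\ge1-\alpha-Cn^{-\gamma}.
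$$
This proves (i). Finally, $\pi(\hat c)<\pi(c)$ implies $\hat c<c$, so (ii) gives condition (b) of Definition 1. ∎

### 3.3 Proofs for Section 2.3

We use the following hardness result for MAX-CUT (Berman and Karpinski, 1999; see also Alimonti and Kann, 2000).

- **(F5)** There is a constant $\delta\in(0,1)$ for which the following problem is NP-hard. An instance is a graph with $N$ vertices, $m$ edges and maximum degree three, together with an integer $r\le m$. In a *yes* instance, some cut leaves at most $r$ edges uncut. In a *no* instance, every cut leaves at least $r+\delta N$ edges uncut. The task is to tell these cases apart.

We first encode an instance in a Gaussian maximum of size about $\sqrt{2\log N}$. We then move it to any prescribed critical value. Throughout, $o(1)$ refers to $N\to\infty$ and is uniform over instances and assignments.

**The encoding.** Create one evaluation point for each vertex $i$, and two points $e_l,e_u$ for each edge $e$. Each of these $N+2m$ points $x$ has two indices, $(l,x)$ and $(u,x)$.

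Arrange the indices into $2N$ disjoint stars. The centers are the vertex indices $(t,i)$. For each edge $e=\{i,i'\}$ and each $t\in\{l,u\}$, attach one index of the point $e_t$ as a leaf to $(t,i)$, and the other as a leaf to $(t,i')$. Each star has at most three leaves.

An assignment $v$ *activates* $(l,x)$ if $v(x)=0$, and $(u,x)$ if $v(x)=1$. Let $\chi(v)$ count the active leaves whose center is active.

The values of $v$ at the vertices define a cut. For a cut edge $e$, both $e_l$ and $e_u$ can be assigned so that they contribute nothing to $\chi$. For an uncut edge, one of these points contributes one and the other contributes zero. Hence
$$
\min_v\chi(v)=\text{the smallest possible number of uncut edges}. \tag{11}
$$

Fix a constant $\ell>0$ so large that $a=2\bar\Phi(\ell)$ and $b=2\bar\Phi(\sqrt2\,\ell)$ satisfy $6b\le a\delta/2$. Take $\varrho=\varrho_N$ with $(1-\varrho)\log N\to\ell^2$. With independent standard normal variables $\zeta_j$, define
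$$
Y_j=\zeta_j\ \text{ for a center } j,\qquad
Y_j=\varrho\,\zeta_{j_0}+\sqrt{1-\varrho^2}\,\zeta_j\ \text{ for a leaf } j\text{ with center } j_0.
$$
Let $h$ solve $N\bar\Phi(h)=1$, so that $h^2\le2\log N$ and $h^2\sim2\log N$. Put
$$
\xi_v=h\Big(\max_{j\text{ active}}Y_j-h\Big),\qquad
\mu_0=\gamma_E+\log\Big(\frac{N+2m-ar}{N}-\frac{3a\delta}4\Big),\qquad g=\frac{a\delta}{20},
$$
where $\gamma_E$ is Euler's constant. The argument of the logarithm lies in $[1/4,4]$, so $|\mu_0|\le2$.

**Lemma 4.** For large $N$, the following hold.

(a) For all $v$ and $y\ge0$, $\ P(|\xi_v|>y)\le5e^{-y}$ and $E\xi_v\le2$.

(b) In a yes instance, $\max_vE\xi_v\ge\mu_0+g$. In a no instance, $\max_vE\xi_v\le\mu_0-g$.

*Proof.* At most $4N$ indices are active, so
$$
P(\xi_v>y)\le4N\bar\Phi(h+y/h)\le4e^{-y}.
$$
Exactly $N$ centers are active, and they are independent. Concavity of $\log\Phi$ and the bound $\phi(h)\ge h/N$ give
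$$
P(\xi_v\le-y)\le\Phi(h-y/h)^N\le\exp\{-Ny\,\phi(h)/h\}\le e^{-y}.
$$
This proves the tail bound.

For a standard normal pair with correlation $\rho\in(0,1)$, conditioning on the smaller coordinate gives
$$
P(Y>z,\ Y'>z)=2\int_z^\infty\phi(t)\,\bar\Phi\Big(t\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\,dt. \tag{12}
$$
Fix $y\in\mathbb R$ and consider the level $h+y/h$. Let $q_0$, $q_1$ and $q_2$ be the probabilities that it is exceeded by one index, by both members of a center–leaf pair, and by two given leaves of one star. The two kinds of pair have correlations $\varrho$ and $\varrho^2$. From (12) we obtain the limits of Hüsler and Reiss (1989):
$$
Nq_0\to e^{-y},\qquad Nq_1\to ae^{-y},\qquad Nq_2\to be^{-y}.
$$

Suppose that a star $\sigma$ has $n_\sigma$ active indices and contributes $\chi_\sigma$ to $\chi(v)$. Let $P_\sigma$ be the probability that at least one of its active indices exceeds the level. Then
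$$
n_\sigma q_0-\chi_\sigma q_1-3q_2\le P_\sigma\le n_\sigma q_0-\chi_\sigma q_1.
$$
The lower bound is Bonferroni's inequality. If the center is inactive, the upper bound is the union bound. If it is active, each active leaf adds at most $q_0-q_1$.

The stars are independent and $P_\sigma=O(1/N)$. Hence $P(\xi_v\le y)=\exp\{-\sum_\sigma P_\sigma+o(1)\}$. With $\Lambda_v=\{N+2m-a\chi(v)\}/N\in[1,4]$, we obtain
$$
\exp(-\Lambda_ve^{-y})-o(1)\le P(\xi_v\le y)\le\exp\{-(\Lambda_v-6b)e^{-y}\}+o(1).
$$
The distribution function $\exp(-\Lambda e^{-y})$ has mean $\gamma_E+\log\Lambda$. The tail bound allows us to integrate over $y$, which gives
$$
\gamma_E+\log(\Lambda_v-6b)-o(1)\le E\xi_v\le\gamma_E+\log\Lambda_v+o(1).
$$
Since $\gamma_E+\log4<2$, part (a) follows.

Write $\Lambda=(N+2m-ar)/N$. By (11), a yes instance has some $v$ with $\Lambda_v-6b\ge\Lambda-a\delta/2$. A no instance has $\Lambda_v\le\Lambda-a\delta$ for every $v$. The logarithm has slope at least $1/4$ on $(0,4]$. In each case, the separation from $\mu_0$ is therefore at least $a\delta/16-o(1)\ge g$. ∎

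The next lemma produces the factor $\bar c^{\,2}/\log N$. Its two-level construction resembles the generalized random energy model of Derrida (1985).

**Lemma 5.** There are $\kappa_1>0$ and $N_0$, depending only on $\alpha$, with the following property. Take an instance of (F5) with $N\ge N_0$, an integer $n\ge N^2$, and a rational $\bar c\ge z_{1-\alpha/2}$. In polynomial time, one can construct a sampler for a distribution $F\in\mathcal I_n$ with $c_F\le\bar c$, and a rational $c_0\in[0,\log n]$, such that
$$
\pi(c_0)\le1-\alpha-\Gamma\ \text{ in a yes instance},\qquad
\pi(c_0)\ge1-\alpha+\Gamma\ \text{ in a no instance},
$$
where $\Gamma=\kappa_1\min\{1,\bar c^{\,2}/\log N\}$. Each draw from $F$ takes time polynomial in $N$ and has rational entries of $O(\log N)$ digits.

*Proof.*

*Step 1: parameters.* Let $\beta>0$ be a small constant, fixed in Step 3, with $4\beta\le1-z_{1-\alpha}/z_{1-\alpha/2}$. Put $w=\beta\min\{\bar c,h\}$. Choose a number $s$ and a positive integer $R$ with
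$$
\frac w{2h}\le s\le\frac wh,\qquad \frac{e^{w^2}}3\le R\le e^{w^2}.
$$
Define $z$ by $\Phi(z)^R=1-\alpha$, and let $\tau=s/(h\sqrt{1-s^2})$. Then $z\ge z_{1-\alpha}$ and $\alpha\le R\bar\Phi(z)\le1$.

For $y\geq0$ we have $\bar\Phi(z_{1-\alpha}+y)\le\alpha e^{-y^2/2}$, and we also have $\bar\Phi(z)\ge\phi(z+1)$. These give
$$
z\le z_{1-\alpha}+2w,\qquad 1+z\ge w/2. \tag{13}
$$
Since $w/(2h^2)\le\tau\le2w/h^2$ and $\phi(z)\ge(1+z)\bar\Phi(z)/3$, it follows that for large $N$,
$$
\tau(1+z)\le5\beta^2,\qquad R\,\tau\,\phi(z)\ge\Omega:=\frac{\alpha w^2}{12h^2}. \tag{14}
$$

*Step 2: the distribution.* One block consists of the $N+2m$ points of the encoding, with
$$
G_j=\sqrt{1-s^2}\,Z+sY_j,
$$
where $Z$ is a further independent standard normal variable. Take $R$ independent blocks on disjoint sets of points. Then $p\le4N^{1+2\beta^2}\le N^2\le n$.

Each $G_j$ is a linear combination of at most three independent standard normal variables. Replace all the underlying normal variables by independent random signs, and call the result $X_j$. Then $X$ has the same covariance as $G$, and $|X_j|\le\sqrt3$. Let $F$ be the law of
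$$
L(x)=-2+X_{l,x},\qquad U(x)=2-X_{u,x}.
$$
This $F$ lies in $\mathcal I_n$. Its Gaussian approximation is $G$, and $d_j=4\sqrt n$ for all $j$.

To make the data rational, choose $(\varrho,\sqrt{1-\varrho^2})$ and $(\sqrt{1-s^2},s)$ of the form $(1-t^2,2t)/(1+t^2)$, with $t$ a multiple of $1/N$. The conditions on $\varrho$ and $s$ leave room for this.

Let $\pi^\infty$ be defined as $\pi$, but with only the active indices constrained. For $c\ge0$,
$$
0\le\pi^\infty(c)-\pi(c)\le p\,\bar\Phi(4\sqrt n). \tag{15}
$$

*Step 3: coverage.* For $|\mu|\le3$, put
$$
c(\mu)=sh+\sqrt{1-s^2}\,(z+\tau\mu).
$$
Under an assignment $v$ on one block, some active index exceeds $c(\mu)$ with probability
$$
Q_v(\mu)=E\,\bar\Phi\{z-\tau(\xi_v-\mu)\}.
$$
The identity $\bar\Phi(z-y)=\bar\Phi(z)+\phi(z)\int_0^ye^{zt-t^2/2}\,dt$ gives
$$
|\bar\Phi(z-y)-\bar\Phi(z)-y\phi(z)|\le\phi(z)\,(zy^2+|y|^3)\,e^{z|y|}.
$$
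Take $y=\tau(\xi_v-\mu)$. Since $\tau(1+z)\le1/2$, Lemma 4(a) yields
$$
Q_v(\mu)=\bar\Phi(z)+\tau\phi(z)\{E\xi_v-\mu+\mathrm{err}_v\},\qquad|\mathrm{err}_v|\le C\tau(1+z),
$$
with an absolute constant $C$. By (14), we can fix $\beta$ so small that $|\mathrm{err}_v|\le g/2$.

The blocks are independent and their assignments can be chosen separately. With $D(\mu)=\max_v\{E\xi_v-\mu+\mathrm{err}_v\}$, we obtain
$$
\pi^\infty(c(\mu))=\{1-\max_vQ_v(\mu)\}^R=(1-\alpha)\Big\{1-\frac{\tau\phi(z)}{\Phi(z)}D(\mu)\Big\}^R.
$$
By (14), the bound $1-y\le e^{-y}$ and Bernoulli's inequality,
$$
\begin{aligned}
D(\mu)\ge g/2&\ \Longrightarrow\ \pi^\infty(c(\mu))\le(1-\alpha)e^{-g\Omega/2}\le(1-\alpha)(1-g\Omega/4),\\
D(\mu)\le-g/2&\ \Longrightarrow\ \pi^\infty(c(\mu))\ge(1-\alpha)(1+g\Omega/2).
\end{aligned} \tag{16}
$$
By Lemma 4(b), at $\mu=\mu_0$ the first line applies to yes instances and the second to no instances.

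*Step 4: conclusion.* Since $h^2\le2\log N$,
$$
\Omega\ge\frac{\alpha\beta^2}{24}\min\Big\{1,\frac{\bar c^{\,2}}{\log N}\Big\}.
$$
In particular, $\Omega$ is at least a constant multiple of $1/\log N$.

Compute a rational $c_0$ within $1/N$ of $c(\mu_0)$, finding $h$ and $z$ by bisection. For large $N$, (13) gives $c_0\in[0,\log n]$. By (F1) and (15), $\pi(c_0)$ differs from $\pi^\infty(c(\mu_0))$ by $o(\Omega)$. This proves the stated gap for a suitable $\kappa_1$.

It remains to bound $c_F$. Lemma 4(a) gives $D(3)\le-g/2$. By (15) and (16), $\pi(c(3))\ge1-\alpha$. Hence (13) and the choice of $\beta$ give
$$
c_F\le c(3)\le z_{1-\alpha}+3w+3\tau\le(1-\beta)\bar c+o(1)\le\bar c.\qquad∎
$$

*Proof of Theorem 3.* By (F5), a formula of length $\lambda$ reduces in polynomial time to an instance with $N\le\lambda^{C_1}$, for an absolute constant $C_1\ge1$. Instances of bounded size can be solved directly. Put
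$$
\nu'=\frac{\nu}{2C_1},\qquad\gamma_1=\frac{\nu'}2,\qquad\kappa=\frac{\kappa_1\nu'}4.
$$
Given a large instance, let $n$ be the smallest integer with $k_n\ge N^{\nu'}$. The conditions on $k_n$ give
$$
k_n\le2N^{\nu'},\qquad N^2\le n\le2^{2N^{\nu'}}.
$$
Apply Lemma 5 with this $n$ and $\bar c=\bar c_n$. Since $\log k_n\ge\nu'\log N$, we have $\varepsilon_n\le\Gamma/4$.

Suppose that an algorithm achieves (i). Simulate $n$ observations from $F$, run the algorithm, and check whether its band is contained in $\mathrm{CI}(c_0)$. Let $\rho$ be the probability that it is not.

In a no instance, Definition 1(b) gives $\rho\le\Gamma/4$.

In a yes instance, Lemma 2(a) gives some $\theta\in\Theta(F)$ with
$$
P_F\{\theta\in\mathrm{CI}(c_0)\}\le1-\alpha-\Gamma+Cn^{-\gamma}.
$$
The algorithm covers this $\theta$ with probability at least $1-\alpha-\Gamma/4$. Therefore $\rho\ge3\Gamma/4-Cn^{-\gamma}\ge\Gamma/2$.

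Repeating the simulation $O(\Gamma^{-2})=O(\log^2N)$ times distinguishes the two cases with error probability at most $1/3$. The total time is
$$
\lambda^{O(1)}+2^{O(N^{\nu'})}\le2^{O(\lambda^{\nu/2})},
$$
which contradicts Assumption 2.

Suppose instead that an algorithm achieves (ii). Since $\pi$ is nondecreasing, with probability at least $2/3$ we have $\tilde c>c_0$ in a yes instance and $\tilde c<c_0$ in a no instance. This gives the same contradiction. ∎

*Proof of Corollary 2.* Apply Lemma 5 with $n=N^2$ and $\bar c=N$, so that $\Gamma=\kappa_1$. Take $\kappa'=\kappa_1/4$. The preceding argument then solves the problem in (F5) in randomized polynomial time. ∎

## References

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237.

Bergman, D., Cardonha, C., Imbrogno, J., and Lozano, L. (2021). Optimizing the expected maximum of two linear functions defined on a multivariate Gaussian distribution. arXiv:2112.07002.

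Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proceedings of ICALP*.

Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. *Review of Economic Studies*, 86.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics*, 50.

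De, A., Nadimpalli, S., O'Donnell, R., and Servedio, R. A. (2026). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

De, A., Nadimpalli, S., and Servedio, R. A. (2022). Convex influences. arXiv:2109.03107.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26.

Frandsen and Pond (2025). Cited as described in Imai and Okamoto (2026).

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18.

Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters*, 7.

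Imai, S. and Okamoto, Y. (2026). Uniform confidence bands for infinite-dimensional partially identified parameters. arXiv:2606.21224.

Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica*, 72.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62.

Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. *Proceedings of FOCS*.

Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Annals of Probability*, 40.

Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70.

Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. *Econometrica*, 86.

Mehta, A., Nadav, U., Psomas, A., and Rubinstein, A. (2020). Hitting the high notes: subset selection for maximizing expected order statistics. arXiv:2012.07935.

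Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Stoye, J. (2009). More on confidence intervals for partially identified parameters. *Econometrica*, 77.

Tsyawo, E. S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.
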